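# A Short Proof of Constant-Factor Stochastic Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinberg, Rabani, and Tardos showed that independent non-negative random items with arbitrary known distributions can be assigned on-line to $m$ identical bins so that the expected maximum load is within a constant factor of that of the best fixed assignment. We give a short, self-contained proof of this theorem, with the constant 7.

The algorithm is Graham's greedy rule, applied to a suitable measure of how full a bin is. The lower bound on the optimum, which is the hard part of the original proof, comes from applying Jensen's inequality to each item and adding up the results. For explicitly given finite distributions, the algorithm can be implemented in polynomial time with ratio $7+\epsilon$. The same lower bound also yields a brief analysis of the original algorithm.

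## 1 Introduction

**Motivation and previous work.** When connections with fluctuating rates share a set of links, neither their mean rates nor their peak rates predict the load on the busiest link. The *effective bandwidth* of Hui [7], a scaled logarithm of the moment-generating function, is an additive measure that lies between the two. It is easy to show that an assignment balancing effective bandwidth has small load. The difficulty is in the converse: one must show that if the total effective bandwidth is large, then *every* assignment has large load.

Kleinberg, Rabani, and Tardos [11] proved such a converse and derived their main result from it, a constant-factor on-line algorithm for stochastic load balancing (Theorems 3.9 and 3.11 there). Their proof is a chain of reductions. Sizes are rounded to powers of two, and each item is replaced by a family of Bernoulli trials. A second notion of effective bandwidth is introduced for these trials. The bins of the optimum are cut into pieces of bounded bandwidth, and the small trials are set aside. The remaining trials are grouped by size, and each group is replaced by a single dominated trial. Very large sizes need a separate lemma, and the unknown optimum is tracked by repeated doubling.

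Later work has built on this argument. Gupta, Kumar, Nagarajan, and Shen [6, Lemma 4] obtain their lower bound by invoking the lemmas of [11]. The work closest to ours is that of Ibrahimpur and Swamy [9, 10] (see also [8]). Using the tools of [11], they relate the effective bandwidth of a bin to its expected overflow, and in [10, Section 3.1] they give a streamlined off-line treatment of identical machines. Our Lemma 3.2 is an inequality of the same type as theirs. What we contribute is a direct proof of it.

**The problem studied in this paper.** The input consists of a number $m$ of bins and independent non-negative random variables $X_1,\dots,X_n$, called *items*. An assignment $\phi$ partitions the items into sets $B_1,\dots,B_m$, and its *load* is

$$\mathcal L(\phi)=\mathrm E\Big[\max_j \sum_{X\in B_j}X\Big].$$

Let $\mathrm{OPT}=\min_\phi\mathcal L(\phi)$. An on-line algorithm learns the distributions one at a time and must place each item before it sees the next distribution. It never observes the realized sizes. We do not treat the bin-packing and knapsack problems that are also studied in [11].

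### 1.1 Our Results

We give a deterministic on-line algorithm whose load is at most $7\cdot\mathrm{OPT}$, for independent non-negative items with arbitrary distributions (Theorem 3.5). The algorithm computes one number for each bin and places the arriving item in the bin where this number is smallest. It keeps no estimate of the optimum. When the distributions are finite and given explicitly, an approximate computation of these numbers gives ratio $7+\epsilon$ in polynomial time (Theorem 3.6). In Section 4 we also reprove the constant-factor guarantee for the algorithm of [11] itself.

The proof uses none of the reductions listed above. Its idea is to work with an exponential whose exponent is *capped*. By Jensen's inequality, the effective bandwidth of an item is at most its mean under exponential reweighting. We reweight each item by an exponential of the whole bin's load $S$, with the exponent capped at 2. The weight is then common to all items in the bin, so their inequalities add up to a statement about $S$. The weight is also bounded, so this statement controls the actual expected overflow of $S$.

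Several ingredients are standard. The greedy rule is Graham's [5], and splitting each item at the scale of the optimum comes from [11]. Lemma 3.1 is the usual threshold argument for prophet inequalities [12, 15]; a relative of it appears in [9, Lemma 4.2]. Proposition 2.1 is the familiar exponential-moment bound on a maximum. Separating one summand from the rest of a sum is the basic step in size-bias arguments (e.g. [3]). Finally, measuring a sum by the scale at which an additive functional reaches a constant follows Latała [13], whose method was brought to load balancing by Molinaro [14]. To our knowledge, the capped reweighting proof and the bound of 7 are new.

### 1.2 Connections with Stochastic Scheduling

In scheduling terms, we minimize the expected makespan on identical machines over non-adaptive assignments. Better ratios are known for special families, such as Poisson and exponential jobs [2, 4]. Constant factors are also known for unrelated machines and for other norms of the load vector [6, 9, 14]. A recent account of the area, including models with some adaptivity, is in [1].

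## 2 Preliminary Results

We write $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. We assume that $m\ge2$ and $0<\mathrm{OPT}<\infty$, since otherwise every assignment is optimal. In particular, all items have finite means.

For $0<p<1$, the effective bandwidth of a bounded random variable $Y$ is

$$\beta_p(Y)=\frac{\log \mathrm E[p^{-Y}]}{\log p^{-1}}.$$

If $Y$ takes values in $[0,1]$, then $\beta_p(Y)\in[0,1]$.

**Proposition 2.1** *Let $B_1,\dots,B_m$ partition a finite set of independent bounded random variables, and suppose that $\sum_{Y\in B_j}\beta_p(Y)\le c$ for every $j$. Then*

$$\mathrm E\Big[\max_j\sum_{Y\in B_j}Y\Big]\le c+\frac{\log m}{\log p^{-1}}.$$

*Proof.* Let $M$ denote the maximum. By Jensen's inequality and independence,

$$p^{-\mathrm E[M]}\le \mathrm E[p^{-M}]\le\sum_j\prod_{Y\in B_j}\mathrm E[p^{-Y}]\le m\,p^{-c}.$$

Now take logarithms. ∎

**The Effective Bandwidth We Use.** Put $\lambda=\sqrt m$. The *bandwidth of $X$ at scale* $t>0$ is

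$$b_t(X)=\beta_{1/\lambda}\big((X/t)\wedge1\big)=\log_\lambda \mathrm E\big[\lambda^{(X/t)\wedge1}\big].$$

This number lies in $[0,1]$ and is non-increasing in $t$. By bounded convergence, it is continuous in $t$ and tends to $0$ as $t\to\infty$. For a set $B$ of items we write $b_t(B)=\sum_{X\in B}b_t(X)$.

## 3 Stochastic Load Balancing

### 3.1 The Algorithm for Arbitrary Distributions

Define the *level* of a set $B$ of items to be

$$T(B)=\inf\{t>0:\ b_t(B)\le3\}.$$

By monotonicity and continuity, for every $t>0$ we have $T(B)\le t$ if and only if $b_t(B)\le3$. The algorithm consists of one rule.

> Place each arriving item in a bin whose current contents have the smallest level.

We first show that the total bandwidth at scale OPT is at most $3m$. We then deduce that no bin of the algorithm receives bandwidth more than 4 at this scale.

**Lower Bounding the Optimal Solution.** The first lemma bounds the total expected overflow of the bins in terms of their expected maximum.

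**Lemma 3.1** *Let $S_1,\dots,S_m$ be independent and non-negative, with $\mathrm E[\max_jS_j]\le1$. Then $\sum_j\mathrm E[(S_j-1)^+]\le1$.*

*Proof.* Let $M=\max_jS_j$ and $q=\Pr[M\le1]$. Since $\mathrm E[M]\le1$, we have $q>0$. In every outcome,

$$\sum_j(S_j-1)^+\,\mathbf 1\{S_k\le1\text{ for all }k\ne j\}\le(M-1)^+,$$

because at most one term on the left is non-zero. The $j$th indicator is independent of $S_j$ and has expectation at least $q$. Therefore

$$q\sum_j\mathrm E[(S_j-1)^+]\le\mathrm E[(M-1)^+]\le\mathrm E[(1-M)^+]\le q,$$

where the middle inequality restates $\mathrm E[M]\le1$. ∎

The second lemma is the main step. It bounds the bandwidth of a single bin by its expected overflow.

**Lemma 3.2** *Let $B$ be a finite set of independent non-negative items with sum $S$. Then*

$$b_1(B)\le1+2\lambda^2\,\mathrm E[(S-1)^+].$$

*Proof.* Fix $X\in B$, and put $Y=X\wedge1$ and $R=(S-X)\wedge1$. Then $Y$ and $R$ are independent, and

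$$S\wedge1\le Y+R\le S\wedge2.\tag{1}$$

Jensen's inequality for the convex function $z\log_\lambda z$, applied to $z=\lambda^Y$, gives

$$b_1(X)\,\mathrm E[\lambda^Y]\le\mathrm E[Y\lambda^Y].$$

Multiply both sides by $\mathrm E[\lambda^R]$. By independence and (1),

$$b_1(X)\,\mathrm E[\lambda^{S\wedge1}]\le b_1(X)\,\mathrm E[\lambda^{Y+R}]\le\mathrm E[Y\lambda^{Y+R}]\le\mathrm E[X\lambda^{S\wedge2}].$$

Summing over $X\in B$, we obtain

$$b_1(B)\,\mathrm E[\lambda^{S\wedge1}]\le\mathrm E[S\lambda^{S\wedge2}].\tag{2}$$

Next, every $s\ge0$ satisfies

$$s\lambda^{s\wedge2}\le\lambda^{s\wedge1}+2\lambda^2(s-1)^+.\tag{3}$$

This is clear for $s\le1$. For $s>1$, it is the sum of the two inequalities $(s-1)\lambda^{s\wedge2}\le\lambda^2(s-1)$ and $\lambda^{s\wedge2}\le\lambda+\lambda^2(s-1)$. The latter holds because $\lambda^x$ lies below its chord on $[1,2]$.

Substitute (3) into (2) and divide by $\mathrm E[\lambda^{S\wedge1}]$, which is at least 1. ∎

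**Lemma 3.3** *For every $t\ge\mathrm{OPT}$,*

$$\sum_ib_t(X_i)\le3m\qquad\text{and}\qquad\sum_i\mathrm E[(X_i-t)^+]\le t.$$

*Proof.* Scale the items so that $t=1$, and let $S_1,\dots,S_m$ be the bin totals in an optimal assignment. By Lemma 3.1, $\sum_j\mathrm E[(S_j-1)^+]\le1$. Adding up Lemma 3.2 over the bins gives $\sum_ib_1(X_i)\le m+2\lambda^2=3m$.

For the second bound, note that $(x-1)^++(y-1)^+\le(x+y-1)^+$ for $x,y\ge0$. Hence $\sum_i(X_i-1)^+\le\sum_j(S_j-1)^+$, and we take expectations. ∎

**Upper Bounding the Solution Obtained.** Any assignment that balances bandwidth at the right scale has small load.

**Lemma 3.4** *Let $t\ge\mathrm{OPT}$, and suppose that every bin $B_j$ of an assignment $\phi$ satisfies $b_t(B_j)\le c$. Then $\mathcal L(\phi)\le(c+3)\,t$.*

*Proof.* Scale so that $t=1$, and write $X_i=(X_i\wedge1)+(X_i-1)^+$. By Proposition 2.1 with $p=m^{-1/2}$, the first parts have expected maximum load at most $c+2$. By Lemma 3.3, the second parts have expected total size at most 1. ∎

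**Theorem 3.5** *For independent non-negative items with arbitrary distributions, arriving in any order, the algorithm produces an assignment of load at most $7\cdot\mathrm{OPT}$.*

*Proof.* Let $t=\mathrm{OPT}$, and consider the arrival of any item. By Lemma 3.3, some bin currently has $b_t\le3$, and so has level at most $t$. The chosen bin therefore also has level at most $t$, that is, $b_t\le3$. The new item adds at most 1. Thus every bin satisfies $b_t\le4$ at all times, and Lemma 3.4 applies with $c=4$. ∎

### 3.2 Computing the Levels

Approximate levels suffice, and these can be found by bisection.

**Theorem 3.6** *Suppose that each of the independent non-negative items is given by a finite list of rational values and probabilities. For every $0<\epsilon<1$, there is an on-line algorithm with load at most $(7+\epsilon)\,\mathrm{OPT}$ whose running time is polynomial in $m$, the input length, and $\log\epsilon^{-1}$.*

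*Proof.* Let $\delta=\epsilon/9$. For each bin $B$ we compute a number $\tilde T(B)\le(1+\delta)T(B)$ such that $b_t(B)\le3+\delta$ for all positive $t\ge\tilde T(B)$.

If no item of $B$ takes a positive value, set $\tilde T(B)=0$. Otherwise, let $a$ be the smallest positive value of an item of $B$, and let $u$ be the sum of the largest values of these items. To *test* a scale $t$, evaluate $b_t(B)$ with error at most $\delta/2$, which takes polynomial time, and accept if the result is at most $3+\delta/2$. Acceptance implies $b_t(B)\le3+\delta$, and rejection implies $T(B)>t$.

Since $b_t(B)$ is constant on $(0,a]$, we may set $\tilde T(B)=0$ if $a$ is accepted. Suppose that $a$ is rejected. The scale $u$ is accepted, because $b_u(B)\le1$. After $O(\log(u/(a\delta)))$ bisection steps we have a rejected scale $t^-$ and an accepted scale $t^+\le(1+\delta)t^-$. Set $\tilde T(B)=t^+$.

Now run the algorithm with $\tilde T$ in place of $T$, and let $t=(1+\delta)\mathrm{OPT}$. At each arrival some bin has $T\le\mathrm{OPT}$, so the chosen bin has $\tilde T\le t$ and hence $b_t\le3+\delta$. Lemma 3.4 with $c=4+\delta$ bounds the load by $(7+\delta)(1+\delta)\mathrm{OPT}\le(7+\epsilon)\mathrm{OPT}$. ∎

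## 4 The Original Algorithm

The proof is now complete. In this section we show that Lemma 3.3 also covers the particular algorithm analyzed in [11].

That algorithm works in iterations. Each iteration has an estimate of the optimum, and sizes are scaled so that this estimate is 1. An item $X$ is split into an *exceptional part* $X\mathbf 1\{X>1\}$ and a *non-exceptional part* $X\mathbf 1\{X\le1\}$, and its *weight* is $\beta_{1/m}(X\mathbf 1\{X\le1\})$. The item goes to the bin that has received the least weight in the current iteration.

The iteration fails if this would raise that bin's weight above a constant $C$, or would raise the expected total of the iteration's exceptional parts above 1. The estimate is then doubled, and the item starts a new iteration. We take the first estimate to be the mean of the first item that is not identically zero, which is at most OPT. The preliminary rounding of sizes to powers of two in [11] is not needed; performing it costs a further factor of at most 2.

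**Lemma 4.1** *If $\mathrm{OPT}\le\frac14$, then the exceptional parts have expected total at most $\frac12$, and the items have total weight at most $3m$.*

*Proof.* We have $x\le2(x-\frac14)$ whenever $x>\frac12$. So Lemma 3.3 with $t=\frac14$ gives $\sum_i\mathrm E[X_i\mathbf 1\{X_i>\frac12\}]\le\frac12$. This proves the first claim, and also shows that $\sum_i\Pr[X_i>\frac12]\le1$.

For the second claim, observe that

$$m^{X\mathbf 1\{X\le1\}}\le\lambda^{(2X)\wedge1}+m\,\mathbf 1\{X>\tfrac12\}.$$

Take expectations and use $\ln(x+y)\le\ln x+y$, valid for $x\ge1$ and $y\ge0$. This shows that the weight of $X$ is at most

$$\tfrac12\,b_{1/2}(X)+\frac{m}{\ln m}\Pr[X>\tfrac12].$$

By Lemma 3.3 with $t=\frac12$, the weights sum to at most $\frac32m+m/\ln2<3m$. ∎

**Theorem 4.2** *For independent non-negative items and any $C\ge4$ (in particular, the value $C=18$ of [11]), the algorithm of this section has load at most $16(C+2)\,\mathrm{OPT}$.*

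*Proof.* An iteration whose estimate is at least $4\,\mathrm{OPT}$ cannot fail. Indeed, by Lemma 4.1 the exceptional parts stay within their budget, and the lightest bin always has weight at most 3, to which a new item adds at most 1. Hence the last estimate is less than $8\,\mathrm{OPT}$, and the estimates sum to less than $16\,\mathrm{OPT}$.

In an iteration with estimate $t$, the non-exceptional parts contribute at most $(C+1)t$ to the load, by Proposition 2.1 with $p=1/m$. The exceptional parts contribute at most $t$. Summing over the iterations gives the bound. ∎
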